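\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Capacity of Multi-round Private Information Retrieval When Byzantine Databases Can Signal Through the User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-round private information retrieval (PIR), a byzantine database can signal to the other databases through the user's later queries. We show that this reveals the desired index in the scheme of Yao, Liu and Kang. We then require perfect privacy against any $T<N-B$ of the $N$ databases, even when the false answers of $B$ databases depend on their queries. We find the zero-error capacity for every number $K\ge2$ of messages and every upload rate, over large fields and with each database charged for its worst-case download. If $N>2B+T$, the stronger privacy costs nothing. If $2B<N\le 2B+T$, the user can be forced to download all $K$ messages, however many rounds are used, and nonlinear schemes strictly outperform linear ones. In this range we also find, up to factors depending only on $N$, the least download with small error or leakage and unrestricted upload.
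\end{abstract}

\section{Introduction}
Private information retrieval (PIR), due to Chor et al.\ \cite{chor}, lets a user read one of $K$ messages from $N$ replicated databases while hiding which one is read. Its capacity is the largest possible ratio of message size to download. Sun and Jafar \cite{sj1,sj2} proved that when any $T$ databases may collude, the capacity is
\begin{align}
C_{\text{TPIR}}(N)=\left(1+\frac{T}{N}+\cdots+\frac{T^{K-1}}{N^{K-1}}\right)^{-1}. \nonumber
\end{align}
They also proved that neither interaction nor nonlinear coding increases it \cite{sj3}.

In byzantine PIR (BPIR), an unknown set of $B$ databases may answer incorrectly, either on purpose or because their copies are out of date \cite{fanti}. Banawan and Ulukus \cite{bu} showed that the single-round zero-error capacity is $\frac{N-2B}{N}C_{\text{TPIR}}(N-2B)$ if $N>2B+T$, and $\frac1{NK}$ if $N=2B+1$. Versions with a small error probability and with coded storage are treated in \cite{wss} and \cite{sunzhang}.

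Yao, Liu and Kang \cite{ylk} observed that interaction helps against byzantine databases. Their user detects the corrupted blocks of the first round, and requests some of them again to identify the liars. For $T=1$ and every $N>2B$, they obtain the capacity
\begin{align}
C_0=\frac{N-B}{N}\,C_{\text{TPIR}}(N-B). \label{C0}
\end{align}
The gain is largest at $N=2B+1$, where the download per desired symbol drops from $NK$ to less than $3$.

However, a liar chooses which block is corrupted, and the user announces that block to every database. The user thus becomes a channel between databases that are assumed not to communicate. We show that one byzantine database can send its whole query over this channel, after which every other database knows the desired index. This raises a question with no single-round counterpart: how much of the gain from interaction remains if privacy must hold while the databases are lying?

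Related effects are known in cryptography. In secure message transmission, Dolev et al.\ \cite{ddwy} separated disrupting from listening adversaries, and considered that the former may inform the latter through the protocol; see also \cite{dowden}. Privacy towards honest parties in the presence of malicious ones is studied in \cite{faf}, and leakage through a PIR user's reaction to errors in \cite{colombo}. The closest lower bounds that we know are those of \cite{bu} and of Eriguchi, Kurosawa and Nuida \cite{ekn}, who relate zero-error BPIR to PIR from $N-2B$ databases. Both concern a single round.

In this paper, we answer the question for an unrestricted number of rounds. For $N>2B+T$, a new two-round scheme closes the channel and still achieves (\ref{C0}). For $2B<N\le2B+T$, out-of-date databases rule out every zero-error, perfectly private scheme whose worst-case download is less than all $K$ messages. In this range we find the exact tradeoff between download and upload. For example, with $T=1$, $N=2B+1$, $K\ge3$ and unrestricted upload, the capacity is $1/K$.

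\section{System Model}
Each of $N$ databases stores $W=(W_1,\dots,W_K)$, where $K\ge2$ and the messages are independent and uniform over $\mathbb F_q^L$. Put
\begin{align}
h=N-B,\qquad g=2h-T. \nonumber
\end{align}
We assume throughout that $1\le T<h$, since otherwise all the trustworthy databases could collude. Note that $g>h$, and that $N>2B+T$ is equivalent to $N<g$.

The user has an index $\theta\in[K]$ and private coins $\Omega$, which take finitely many values, each with positive probability. In Round $m\in[M]$, it sends Database $n$ a query $Q_{n,m}$, which is a function of $\theta$, $\Omega$ and all earlier answers. The query specifies the length of the answer, possibly zero. The correct answer is a string $f_{n,m}(Q_{n,1:m},W)$ over $\mathbb F_q$. After Round $M$, the user outputs $\hat W$. A scheme is \emph{linear} if every $f_{n,m}$ is linear in $W$.

An \emph{attack} consists of a set $\mathcal B$ of at most $B$ databases, and a rule that gives their answers, of the requested lengths, as functions of $W$ and of the queries received so far by $\mathcal B$. The other databases are trustworthy and answer correctly. Randomized attacks are mixtures of these. For every realization $W=w$, every attack, all $\theta,\theta'$ and every set $\mathcal T$ of at most $T$ databases, we require
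\begin{align}
\Pr[\hat W\ne w_\theta]&\le\epsilon, \label{correct}\\
d_{\text{TV}}\big(Q^{[\theta]}_{\mathcal T,1:M},\,Q^{[\theta']}_{\mathcal T,1:M}\big)&\le\delta. \label{private}
\end{align}
Here the superscript is the desired index, and $d_{\text{TV}}$ is the total variation distance. Unless stated otherwise, $\epsilon=\delta=0$.

Let $D_n$ be the largest total number of symbols requested from Database $n$ in any execution, and let $q^{U_n}$ be the number of query sequences that it can receive. The download and upload are
\begin{align}
D=\sum_{n=1}^N D_n,\qquad U=\sum_{n=1}^N U_n. \nonumber
\end{align}
Thus all $N$ databases are charged, as in the converse of \cite{ylk}. For $\nu\in[0,\infty]$, the capacity $C(\nu)$ is the supremum of $\liminf L/D$ over sequences of schemes with $L\to\infty$ and $\limsup U/L\le\nu$. There is no restriction on $M$.

\emph{Remark 1:} In \cite{ylk}, the false answers are written as an arbitrary deterministic sequence. For zero-error decoding, it is immaterial whether this sequence depends on the queries. For privacy it matters, and (\ref{private}) allows the dependence. Our new bounds make no claim about privacy that is required only against answers fixed in advance.

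\emph{Remark 2:} The lower bounds use only two kinds of faulty database. One always answers zeros. The other is \emph{out of date}: it follows the protocol on a different copy of the messages, a fault included in the motivation of both \cite{bu} and \cite{ylk}. Hence the theorems hold whether or not the byzantine databases share their queries.

\section{Main Result}
We first record that (\ref{private}) is a real constraint.

\begin{proposition}\label{attack}
Consider the scheme of \cite{ylk} with $B\ge1$ and sufficiently many blocks. One byzantine database, using only its own query, can make the queries of each other database determine $\theta$.
\end{proposition}

The capacity under (\ref{private}) is as follows, with $C_0$ given by (\ref{C0}) for general $T$.

\begin{theorem}\label{main}
Let $K\ge2$, $1\le T<h$, $\epsilon=\delta=0$, and let $q$ be sufficiently large in terms of $N$ and $K$. Let $\nu\in[0,\infty]$. If $N>2B+T$, then $C(\nu)=C_0$. If $2B<N\le2B+T$, then
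\begin{align}
\frac1{C(\nu)}=\max\left\{\frac1{C_0},\ \frac{NK}{2h-T},\ \frac{NK}{h}-\nu\right\}. \label{formula}
\end{align}
If $N\le2B$, then $C(\nu)=0$.
\end{theorem}

\begin{theorem}\label{linear}
Under the same assumptions, the capacity of linear schemes is $C(0)$, whatever upload is allowed. For $2B<N\le2B+T$, this is $\frac{N-B}{NK}$.
\end{theorem}

\begin{theorem}\label{approx}
Let $K\ge2$, $1\le T<h$, $2B<N\le2B+T$ and $q>N$, and let the upload be unrestricted. Suppose that $\gamma=\epsilon+\delta\in(0,\frac14]$, and put
\begin{align}
\mu=\min\{KL,\ L+\log_q(1/\gamma)\}. \nonumber
\end{align}
Then the least download lies between $\mu/4$ and $c_N\mu$, where $c_N$ depends only on $N$. Moreover, for fixed $K$ and $q$ as in Theorem \ref{main}, the rate $C_0$ is achievable if $\log(1/\gamma)=o(L)$.
\end{theorem}

We make four observations.
\begin{enumerate}
\item For $N>2B+T$, the rate of \cite{ylk} survives, although its scheme does not. Two rounds, linear answers and negligible upload suffice.
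\item For $T=1$ and $N=2B+1$, we have $C(\infty)=\min\{C_0,1/K\}$. Since $1/C_0<N/B\le3$, this equals $1/K$ for all $K\ge3$. Take $N=5$ and $B=2$, the case plotted in \cite[Fig.~1(b)]{ylk}. The download per desired symbol is less than $5/2$ according to (\ref{C0}). Under (\ref{private}) it is $K$ with unrestricted upload, and $5K/3$ with negligible upload. A single round needs $5K$.
\item For $2B<N\le2B+T$, each uploaded symbol saves exactly one downloaded symbol until another term of (\ref{formula}) takes over. In particular, $C(\nu)>C(0)$ for every $\nu>0$. Thus nonlinear schemes are strictly better than linear ones, unlike in classical PIR.
\item Theorem \ref{approx} shows how the loss depends on exactness. A slowly vanishing error or leakage restores the rate $C_0$. On the other hand, no amount of interaction avoids a download of order $\min\{KL,\log_q(1/\gamma)\}$.
\end{enumerate}

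Section IV contains the schemes. Section V contains the attack and the lower bounds.

\section{Achievability}
The user can react safely to false answers in two ways. It can react openly as long as nothing that it has sent depends on $\theta$. It can also hide its reaction by secret sharing, which works once fewer than $g$ databases remain under consideration. Our scheme does the first until the second becomes possible. It downloads all the messages block by block, removes the liars that it finds, and switches to private retrieval when enough of them have been removed.

The tools have earlier sources. Checking a spanning set of received words is a form of the pseudo-basis method of Kurosawa and Suzuki \cite{ks}. Polynomially shared queries with error correction appear in \cite{bs,goldberg}. Removing parties after a failed check follows \cite{hmp}, and coded consistency checks are used in this way in \cite{lv}. Verification by secret random linear maps, which we use for Theorem \ref{approx}, is standard; see, e.g., \cite{colombo,kruglik}.

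\subsection{Some Preliminaries}
Let $\rho=\frac1h\sum_{k=0}^{K-1}(T/h)^k$, so that $1/C_0=N\rho$ and $\rho<K/h$. We use the linear scheme that proves \cite[Theorem 2]{sj2}, repeated if necessary.

\begin{lemma}[Robust PIR \cite{sj2}]\label{robust}
Let $q$ be sufficiently large in terms of $N$ and $K$, let $\lambda$ be a multiple of $h^K$, and let $d=\rho\lambda$. For each $\theta$ there are random matrices $G_1,\dots,G_N\in\mathbb F_q^{d\times K\lambda}$ with the following properties.
\begin{enumerate}
\item The joint law of any $T$ of them does not depend on $\theta$.
\item For $x=(x_1,\dots,x_K)\in(\mathbb F_q^\lambda)^K$, any $h$ of the vectors $G_nx$ determine $x_\theta$ by a linear map known to the user.
\end{enumerate}
\end{lemma}

The second property is a matrix identity, so it also holds for $x$ over an extension field. We further recall that any $k$ coordinates determine a codeword of an $(n,k)$-MDS code, and that such a code corrects $t$ errors if $2t\le n-k$.

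Let $L=\lambda le$, and regard $e$ symbols as one element of $\mathbb K=\mathbb F_{q^e}$. Arrange $W$ as a $K\lambda\times l$ matrix over $\mathbb K$, with $\lambda$ rows for each message. We call its columns \emph{blocks}. The constants in $O(\cdot)$ below do not depend on $l$ or $e$.

\subsection{Example: $N=3$, $K=3$, $B=1$, $T=1$}
Here $h=2$ and $g=3$. Take $\lambda=8$, so that $d=7$. A block $x$ has $24$ elements, which a $(36,24)$-MDS code maps to $c_{[1:36]}$. These are assigned as in Table \ref{tab}.

\begin{table}[htbp]
\caption{One block for $N=3$, $K=3$, $B=1$, $T=1$}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & DB1 & DB2 & DB3\\ \hline
sends & $c_{[1:8]}$ & $c_{[9:16]}$ & $c_{[17:24]}$\\
checks & $c_{[25:28]}$ & $c_{[29:32]}$ & $c_{[33:36]}$\\ \hline
\end{tabular}
\label{tab}
\end{table}

The user interpolates a block $\hat x$ from the $24$ elements received. It sends each database that database's four check elements, computed from $\hat x$, and asks whether they are right. If all three say yes, the two trustworthy databases have vouched for $24$ coordinates, so $\hat x=x$.

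Otherwise, the user downloads this block in full from each database, takes the majority, and identifies the liar. Nothing so far depends on $\theta$. The other two databases are now known to be trustworthy, and Lemma \ref{robust} retrieves the rest of $W_\theta$ from them at $7$ elements each per block.

Each database therefore sends at most $8$ elements per block, apart from the yes/no replies and one full block. The rate tends to $1/3$, with $\nu=12/8$. If the databases send their check elements instead, the upload is negligible and the rate tends to $2/9$. Both values agree with (\ref{formula}), whereas $C_0=8/21$.

\subsection{General Scheme for $N>2B+T$}
We prove a slightly more general statement for later use.

\begin{lemma}\label{two}
Suppose that the user knows a set $\mathcal A$ of fewer than $g$ databases, at least $h$ of which are trustworthy. Then the part of $W_\theta$ in any given $l'\le l$ blocks can be retrieved by a two-round linear scheme with $\epsilon=\delta=0$, $D_n\le dl'e+O(e)$ and $U_n=O(l)$.
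\end{lemma}

\begin{proof}
Let $X\in\mathbb K^{K\lambda\times l'}$ consist of the given blocks.

\textbf{Transmission in Round 1:} The user sends the matrix $G_n$ of Lemma \ref{robust} to each $n\in\mathcal A$ and asks for $G_nX$. Let $Y_n$ be the answer, and stack the $Y_n$ into a matrix $Y$.

\textbf{Analyzing the answers:} Since $Y$ has at most $Nd$ rows, some $Nd$ of its columns, with repetition allowed, span its column space. The user thus finds a selection matrix $S\in\{0,1\}^{l'\times Nd}$ and a matrix $P$ over $\mathbb K$ with
\begin{align}
Y=YSP. \label{span}
\end{align}

\textbf{Transmission in Round 2:} Fix distinct nonzero $\xi_n\in\mathbb F_q$. The user draws fresh independent uniform matrices $Z_1,\dots,Z_T\in\mathbb F_q^{l'\times Nd}$, sends
\begin{align}
S_n=S+\xi_nZ_1+\cdots+\xi_n^TZ_T \nonumber
\end{align}
to each $n\in\mathcal A$, and asks for $XS_n$.

\textbf{Final Decoding:} Entry by entry, the correct answers in Round 2 form a Reed--Solomon codeword of length $|\mathcal A|$ and dimension $T+1$. There are at most $|\mathcal A|-h$ errors, and $|\mathcal A|\le2h-T-1$ gives
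\begin{align}
2(|\mathcal A|-h)\le|\mathcal A|-(T+1). \nonumber
\end{align}
Hence the user recovers the constant term $XS$, and computes $\hat X=XSP$. For every trustworthy $n\in\mathcal A$, (\ref{span}) gives
\begin{align}
G_n\hat X=Y_nSP=Y_n=G_nX. \nonumber
\end{align}
There are at least $h$ such $n$. By Lemma \ref{robust}, $\hat X$ and $X$ agree in the rows that belong to $W_\theta$.

For privacy, condition on all of Round 1, which fixes $S$. Any $T$ of the $S_n$ are then independent and uniform. So under every attack, the second-round queries of $\mathcal T$ are uniform and independent of its first-round queries, whose law does not depend on $\theta$.

Each database sends $dl'+K\lambda Nd$ elements of $\mathbb K$, and receives $dK\lambda+l'Nd$ symbols of $\mathbb F_q$.
\end{proof}

If $N>2B+T$, take $\mathcal A=[N]$ and $l'=l$. As $e\to\infty$, we have $U/L\to0$ and $\limsup D/L\le N\rho+O(1/l)$. Letting $l\to\infty$ gives the rate $C_0$.

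\subsection{General Scheme for $2B<N\le2B+T$}
Define the integers
\begin{align}
\alpha=\left\lceil K\lambda\max\left\{\frac1g,\ \frac1h-\frac{\nu}{NK}\right\}\right\rceil,\quad \beta=\frac{K\lambda}{h}-\alpha. \nonumber
\end{align}
They satisfy $\beta\ge0$ and
\begin{align}
g\alpha\ge K\lambda,\quad h(\alpha+\beta)=K\lambda,\quad N\beta/\lambda\le\nu. \label{ab}
\end{align}
For large $e$, fix an $(N(\alpha+\beta),K\lambda)$-MDS code over $\mathbb K$. Split the codeword of a block $x$ into parts $a_n(x)\in\mathbb K^\alpha$ and $b_n(x)\in\mathbb K^\beta$, $n\in[N]$.

The user keeps a set $\mathcal A$, initially $[N]$, that always contains every trustworthy database. While $|\mathcal A|\ge g$ and blocks remain, it treats the next block $x$ as follows.

\textbf{Transmission:} Each $n\in\mathcal A$ is asked for $a_n(x)$ and returns some $y_n$. The user looks for $\hat x$ with $a_n(\hat x)=y_n$ for all $n\in\mathcal A$. By (\ref{ab}), there is at most one. If there is none, the user goes to the audit.

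\textbf{Check:} The user sends $b_n(\hat x)$ to each $n\in\mathcal A$, and asks for one symbol saying whether it equals $b_n(x)$. If some database says no, the user goes to the audit. Otherwise it accepts $\hat x$. In that case the codewords of $\hat x$ and $x$ agree in the coordinates of all trustworthy databases. There are at least $h(\alpha+\beta)=K\lambda$ of these, so $\hat x=x$. When $\beta=0$, the user accepts $\hat x$ without this exchange.

\textbf{Audit:} The user asks each $n\in\mathcal A$ for all of $x$. The majority is correct because $h>B$. Knowing $x$, the user removes from $\mathcal A$ every database that answered incorrectly in the two preceding steps. At least one is removed. Indeed, if all the $y_n$ were correct, then $\hat x=x$, and the ``no'' that caused the audit was false. So there are at most $B$ audits in total.

\textbf{Final Decoding:} If the loop reaches the last block, the user knows all of $W$. If it stops earlier, then $|\mathcal A|<g$, and the user retrieves the rest of $W_\theta$ by Lemma \ref{two}.

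The loop uses neither $\theta$ nor $\Omega$. For a given $w$ and attack, its transcript, the final set $\mathcal A$ and the remaining blocks are therefore the same for all $\theta$. Privacy now follows from Lemma \ref{two}.

A block costs each database at most $\alpha$ elements in the loop, or $d$ elements afterwards. The audits, the yes/no replies and the last round add $O(l+e)$ symbols. There are $O(l)$ rounds, and $O(1)$ symbols per round tell a database which step is being run. Hence
\begin{align}
D_n&\le\max\{\alpha,d\}\,le+O(l+e), \nonumber\\
U_n&\le\beta le+O(l). \nonumber
\end{align}
As $e\to\infty$, (\ref{ab}) gives $\limsup U/L\le\nu$. Letting $l\to\infty$ as well, we get
\begin{align}
\frac1{C(\nu)}\le\max\left\{N\rho,\ \frac{NK}{g},\ \frac{NK}{h}-\nu\right\}+\frac N\lambda. \nonumber
\end{align}
Since $\lambda$ can be arbitrarily large, (\ref{formula}) is achievable. For $\nu=0$ we have $\beta=0$ and the scheme is linear, as Theorem \ref{linear} requires.

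\subsection{Small Error or Leakage}
We prove the upper bounds of Theorem \ref{approx}. Downloading everything from every database costs $NKL$, so it remains to treat the second term of $\mu$.

Start from a single-round $T$-private scheme that decodes from any $h$ correct answers, and let $D_0$ be its download. Lemma \ref{robust} gives $D_0=L/C_0+O(1)$ for fixed $K$ and large $q$. For any $K$ and $q>N$, we can have $D_0=NL$: share the $\theta$-th unit vector of $\mathbb F_q^K$ by a random polynomial of degree at most $T$, as in Lemma \ref{two}, and ask for the corresponding combinations of the messages. From the answers of each set $\mathcal H$ of $h$ databases, the user decodes a candidate $\hat W_{\mathcal H}$.

Let $s=\lceil\log_q(2^{N+2}/\gamma)\rceil$. In the same round, and independently for each $\mathcal H$, the user draws a uniform $\Gamma_{\mathcal H}\in\mathbb F_q^{s\times L}$. It splits the matrix of the map $W\mapsto\Gamma_{\mathcal H}W_\theta$ into $h$ uniformly random additive shares, one for each member of $\mathcal H$. Each member applies its share to $W$. The candidate is accepted if these $h$ answers sum to $\Gamma_{\mathcal H}\hat W_{\mathcal H}$.

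Any $h-1$ shares are uniform, whatever $\theta$ and $\Gamma_{\mathcal H}$ are. Since $T<h$, the round is perfectly private. Since $B<h$, the candidate and the error $\eta$ in the sum are jointly independent of $\Gamma_{\mathcal H}$. A wrong candidate is accepted only if $\Gamma_{\mathcal H}(\hat W_{\mathcal H}-w_\theta)=\eta$, which has probability $q^{-s}$. A set of trustworthy databases always supplies an accepted, correct candidate. So the accepted candidates are correct whenever they agree, and they disagree with probability at most $2^Nq^{-s}\le\gamma/4$.

If $\epsilon\ge\delta$, the user outputs any accepted candidate. The error probability is at most $\gamma/4\le\epsilon$.

If $\epsilon<\delta$, a disagreement is settled openly in a second round. For each pair of distinct candidates, the user asks all databases for a symbol of $W_\theta$ at which the two differ, and takes the majority. This scheme never errs. For each $\theta$, its queries are within distance $\gamma/4$ of those of the perfectly private scheme, so the leakage is at most $\gamma/2\le\delta$.

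In both cases $D\le D_0+N2^Ns+N4^N$, with $s\le N+3+\log_q(1/\gamma)$. The two choices of $D_0$ give the two claims.

\section{Converse}
\subsection{Proof of Proposition \ref{attack}}
In Round 1 of \cite[Section IV]{ylk}, Database $n$ applies the same random matrix $G_n$ to all $l$ blocks. The user detects the corrupted blocks, and in Round 2 requests one of them, by its index, from every database.

The set of possible values of $G_1$ does not depend on $l$. For large $l$, fix an injection $\phi$ from this set into $[l]$. Database 1 alters one symbol of its answer for block $\phi(G_1)$, and nothing else. Round 2 then tells every Database $n\ne1$ the value of $G_1$.

Stack $G_1$ and $G_n$, and consider the columns that belong to Message $k$. For $k=\theta$, the nonzero rows are $2h^{K-1}$ distinct coordinates of an MDS code of dimension $h^K$, composed with an invertible matrix. Their rank is $2h^{K-1}$, since $h\ge2$. For $k\ne\theta$, that scheme takes all rows from the span of $h^{K-1}$ vectors. The ranks therefore identify $\theta$.

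\subsection{Bounds That Do Not Use Signaling}
These two arguments are those of \cite{ylk}. If $N\le2B$, let two disjoint sets of $h$ databases answer from copies with different values of $W_\theta$, and let the rest answer zeros. Either copy could be the true one, so decoding is impossible.

Next, let any $B$ databases answer zeros. The user can simulate them, so what remains is a multi-round, zero-error, $T$-private scheme for $h$ trustworthy databases. By \cite[Theorem 1]{sj3}, such a scheme downloads at least $L/C_{\text{TPIR}}(h)$ symbols on average. (That theorem is stated in bits, and its entropy proof holds in any unit.) So the $D_n$ of any $h$ databases sum to at least $h\rho L$. Averaging over these sets gives $D\ge N\rho L=L/C_0$.

\subsection{The Range $2B<N\le2B+T$}
Now $N\ge g$. Take any partition of $[N]$ into sets $\mathcal X,\mathcal Y,\mathcal T,\mathcal Z$ with
\begin{align}
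|\mathcal X|=|\mathcal Y|=h-T,\quad|\mathcal T|=T,\quad|\mathcal Z|=N-g. \nonumber
\end{align}
Then $|\mathcal X\cup\mathcal Z|=|\mathcal Y\cup\mathcal Z|=B$. The databases in $\mathcal Z$ always answer zeros. For two realizations $u,v$ of $W$, Table \ref{scen} defines three scenarios, in which the other databases follow the protocol on the copies shown. Each scenario is an allowed attack.

\begin{table}[htbp]
\caption{The copies used in the three scenarios}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Scenario & $\mathcal X$ & $\mathcal Y$ & $\mathcal T$ & true $W$ & byzantine set\\ \hline
I$(u)$ & $u$ & $u$ & $u$ & $u$ & $\mathcal Z$\\
II & $u$ & $v$ & $v$ & $v$ & $\mathcal X\cup\mathcal Z$\\
III & $u$ & $v$ & $u$ & $u$ & $\mathcal Y\cup\mathcal Z$\\ \hline
\end{tabular}
\label{scen}
\end{table}

For a set $\mathcal S$ of databases, let $E_{\mathcal S}(u,v)$ be the event that
\begin{align}
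f_{n,m}(Q_{n,1:m},u)=f_{n,m}(Q_{n,1:m},v) \nonumber
\end{align}
for all $n\in\mathcal S$ and $m\in[M]$. This event depends only on the queries sent to $\mathcal S$. Suppose that it occurs in some execution. Then switching the copy used by $\mathcal S$ between $u$ and $v$, with $\theta$ and $\Omega$ fixed, leaves the whole execution unchanged. This follows by induction on the rounds.

\begin{lemma}\label{key}
For all $u\ne v$ and every $\theta$, the event $E_{\mathcal Y\cup\mathcal T}(u,v)$ has probability at most $2\epsilon+\delta$ in Scenario I$(u)$.
\end{lemma}

The content of the lemma is that it holds even when $u_\theta=v_\theta$, so that the user has no interest in telling $u$ from $v$.

\begin{proof}
Choose $k$ with $u_k\ne v_k$, and suppose first that the user wants Message $k$. For each value of $\Omega$ for which $E_{\mathcal T}$ occurs in Scenario II, Scenarios II and III have the same execution. The correct outputs are $v_k$ and $u_k$, so the user errs in at least one of them. By (\ref{correct}),
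\begin{align}
\Pr\nolimits_k^{\text{II}}[E_{\mathcal T}]\le2\epsilon. \nonumber
\end{align}
Since $E_{\mathcal T}$ depends only on the queries sent to $\mathcal T$, applying (\ref{private}) to Scenario II gives, for every $\theta$,
\begin{align}
\Pr\nolimits_\theta^{\text{II}}[E_{\mathcal T}]\le2\epsilon+\delta. \nonumber
\end{align}
Finally, if $E_{\mathcal Y\cup\mathcal T}$ occurs in Scenario I$(u)$, then Scenario II has the same execution, and $E_{\mathcal T}$ occurs there.
\end{proof}

We draw three consequences, taking $\theta=1$ in each.

\textbf{Download:} Let $D'=\sum_{n\notin\mathcal Z}D_n$. Fix $\Omega=\omega$, and let $\tau_\omega(u)$ be the transcript of Scenario I$(u)$. For each $n\notin\mathcal Z$, concatenate its answers and pad them to length $D_n$. These strings determine the transcript, because earlier answers determine the next queries and hence the next answer lengths. So $\tau_\omega$ takes at most $q^{D'}$ values.

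Call $u$ \emph{good} if the user outputs $u_1$ in Scenario I$(u)$, and let $p_\omega$ be the fraction of good $u$. By (\ref{correct}), $\mathbb E[p_\Omega]\ge1-\epsilon$. By the Cauchy--Schwarz inequality, at least $p_\omega^2q^{2KL-D'}$ ordered pairs $(u,v)$ of good realizations have $\tau_\omega(u)=\tau_\omega(v)$.

Every such pair has $u_1=v_1$. There are $q^{KL}$ pairs with $u=v$, and fewer than $q^{2KL-L}$ other pairs with $u_1=v_1$. For each of the latter, equal transcripts imply that $E_{\mathcal Y\cup\mathcal T}(u,v)$ occurs in Scenario I$(u)$. Taking expectations over $\Omega$, and using Jensen's inequality and Lemma \ref{key}, we obtain
\begin{align}
(1-\epsilon)^2q^{-D'}\le q^{-KL}+(2\epsilon+\delta)\,q^{-L}. \label{count}
\end{align}

For $\epsilon=\delta=0$, this says $D'\ge KL$. Any $g$ databases can form the complement of $\mathcal Z$, so averaging gives
\begin{align}
D\ge NKL/g. \label{b1}
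\end{align}

Under the assumptions of Theorem \ref{approx}, (\ref{count}) gives $\frac9{16}q^{-D}\le3q^{-\mu}$, and so $D\ge\mu-3$. Also $D\ge1$, since a user who downloads nothing errs with probability at least $1/2$ for some $w$. Hence $D\ge\mu/4$, which completes the proof of Theorem \ref{approx}.

\textbf{Download plus upload:} Let $\epsilon=\delta=0$ and fix $\omega$. Map $u$ to the queries and answers of $\mathcal Y\cup\mathcal T$ in Scenario I$(u)$. If two realizations $u\ne v$ had the same image, then $E_{\mathcal Y\cup\mathcal T}(u,v)$ would have positive probability, contrary to Lemma \ref{key}. So the map is injective. The queries and answers of Database $n$ take at most $q^{U_n+D_n}$ values, and therefore
\begin{align}
\sum_{n\in\mathcal Y\cup\mathcal T}(D_n+U_n)\ge KL. \nonumber
\end{align}
Any $h$ databases can form $\mathcal Y\cup\mathcal T$, so averaging gives
\begin{align}
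D+U\ge NKL/h. \label{b2}
\end{align}
The bounds (\ref{b1}), (\ref{b2}) and $D\ge L/C_0$ complete the proof of Theorem \ref{main}.

\textbf{Linear schemes:} Let $\epsilon=\delta=0$, fix $\omega$, and run Scenario I$(0)$. The queries sent to $\mathcal Y\cup\mathcal T$ specify at most $\sum_{n\in\mathcal Y\cup\mathcal T}D_n$ linear forms in $W$. If this number were less than $KL$, all the forms would vanish at some $v\ne0$. Then $E_{\mathcal Y\cup\mathcal T}(0,v)$ would occur, contrary to Lemma \ref{key}. Averaging gives $D\ge NKL/h$, which completes the proof of Theorem \ref{linear}.

\emph{Remark 3:} The need to download everything does not come from our way of charging the databases. For $\epsilon=\delta=0$, each $\tau_\omega$ is injective. So in Scenario I$(W)$ the answers have entropy at least $KL$, and the entropy-based rate of \cite{ylk} is at most $1/K$. When $N=2B+T$, the set $\mathcal Z$ is empty, and this holds even if every database answers correctly.

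\section{Conclusion}
We have determined the zero-error capacity of multi-round BPIR, at every upload rate, when perfect privacy must withstand false answers that depend on the queries. For $N>2B+T$, interaction raises the effective number of databases from $N-2B$ to $N-B$, even under this requirement. For $2B<N\le2B+T$, the worst-case download remains proportional to the number of messages, and with a positive upload rate the best schemes are nonlinear. In that range, the capacity for a prescribed number of rounds and the exact constant in Theorem \ref{approx} remain open.

\end{document}
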